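# A Sharp 1/e Threshold for Rank-Based Reinforcement in Stochastic ACO on Acyclic Construction Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ant colony algorithm S-ACO with a mixed pheromone update: a fixed share $w$ of the new pheromone goes to the best-ranked ants of the round, and the rest to the best solution found so far. We ask how large $w$ may be if the ants are still to converge to the optimum. The optimum is assumed unique, the walks of equal length, the simulation errors independent and normal, and the attractiveness values within a factor $\kappa$ of each other. For acyclic construction graphs without additional feasibility rules, equal error variances and evaporation factors of Robbins–Monro type, convergence with probability one holds for all instances and all colonies if and only if $w\le 1/(e\kappa)$. For small constant evaporation, the same number separates a relaxation time that does not depend on the number of ants from one that can be exponential in it. We also find the exact threshold for a given colony on arbitrary construction graphs.

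**Keywords.** Ant colony optimization, convergence results, elitism, rank-based update, stochastic approximation, stochastic optimization.

## 1 Introduction

When the cost of a decision can only be estimated by simulation, a search algorithm has two kinds of information at its disposal. It may hold one carefully tested solution, the *incumbent*, and it may take a cheap and unreliable look at many others. In Ant Colony Optimization (ACO), both kinds can be stored in the pheromone. Mixing them is common already for deterministic problems: the elitist Ant System [8] and the rank-based Ant System [2] reinforce both the best solution found so far and the solutions of the current round.

For stochastic problems, Gutjahr [12] introduced the algorithm S-ACO, which reinforces only the incumbent, and proved that it converges to the optimum. In Section 6 of that paper, he proposed a weighted mix with a rank-based update. He expected the analysis to be much harder, and presumed that the weight of the rank-based part would have to be reduced gradually.

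The present paper asks what happens if the weight is kept fixed. Suppose that the optimum has been found, and that it receives the share $1-w$ of all new pheromone in every round. The remaining share $w$ is distributed by a ranking in which no solution is favored more than the optimum. *Can the colony nevertheless fail to follow the optimum, and for which $w$?*

It can, and on acyclic graphs the critical weight is a universal constant. We work under the conditions of Section 4, which include a unique optimum, walks of equal length $L$, independent normal errors, and attractiveness values in $[1,\kappa]$. For evaporation factors with $\sum\rho_n=\infty$ and $\sum\rho_n^2<\infty$, we prove the following.

- On acyclic construction graphs without additional feasibility rules, and for equal error variances, every $w\le 1/(e\kappa)$ gives convergence with probability one. The graph, the costs, the noise level, the number of ants and the rank weights are arbitrary (Theorem 1).
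- For every larger $w$, convergence fails on some problem over binary strings, even without noise (Theorem 2). With $\kappa=1$, giving the optimum 64 percent of the pheromone is thus always enough, whereas 63 percent is not.
- For $s$ ants with top rank weight $r_1$, convergence on all graphs and for all variances holds exactly if $w\le 1/(\kappa s r_1)$ (Theorem 3).
- For sequencing $L$ items, with $L$ even, $\kappa=1$ and equal variances, the largest weight that is safe for all colonies is of order $(\ln L)/L$ (Theorem 4).

For constant evaporation, as used in [12], the pheromone does not converge to the optimum with probability one for any $w>0$, while the ants converge in probability for every $w<1$ (Proposition 1). Here the threshold $1/(e\kappa)$ governs the *time* the colony needs to follow the optimum, as Theorems 1(b) and 2(b) show.

The general results on convergence of the ants' distribution that we know of use the best-so-far update; see Gutjahr [11], [12], Stützle and Dorigo [15], and the survey [7]. For other updates, a lower pheromone bound ensures that an optimum is found [15], but not that the ants follow it. Updates based on the current round have been analyzed for particular problems: by Neumann, Sudholt and Witt [14] for OneMax, by Friedrich et al. [10] for noisy linear functions, and by Brandt et al. [1] for dueling bandits. Doerr, Hota and Kötzing [6] treat stochastic shortest paths with a re-evaluated incumbent. We are not aware of an earlier threshold for the mixed update, in either the stochastic or the deterministic case.

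## 2 Stochastic Problems and Construction Graphs

The problem is to minimize $F(x)=\mathbb E f(x,\omega)$ over a finite set $S$, where $F$ is accessible only through simulation runs.

As in [12], the elements of $S$ are walks from the start node of a directed *construction graph* with $m$ arcs. A walk may not revisit a node, additional rules may forbid further continuations, and the walk ends when no continuation is feasible. We call the graph *acyclic* if it has no directed cycle *and* no additional rules are imposed.

An ant chooses each feasible arc with probability proportional to the product of its pheromone and its attractiveness. The attractiveness may depend on the partial walk. We write $P_\tau$ for the resulting distribution on $S$ under the pheromone vector $\tau$, and $\mathbf 1_x\in\{0,1\}^m$ for the arc incidence vector of $x$.

The *binary chain* of length $L$ has nodes $0,\dots,L$ and two arcs, labelled 0 and 1, from each node to the next. Its walks are the binary strings of length $L$. (The parallel arcs can be avoided by subdividing them.)

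## 3 S-ACO with Mixed Pheromone Update

A *colony* consists of $s\ge2$ ants and rank weights $r_1\ge\dots\ge r_s\ge0$ with $\sum r_j=1$ and $r_1>r_s$. The main example is *linear ranking* of the $k$ best ants [2]:
$$r_j=\frac{2(k+1-j)}{k(k+1)}\quad (j\le k),\qquad r_j=0\quad (j>k).$$
For $k=1$ this is the iteration-best update. Let $0<w<1$, and let all walks have $L$ arcs.

```
procedure Mixed-S-ACO {
  give every arc the pheromone L/m;
  for round n = 1, 2, ... {
    let the s ants construct independent walks;
    evaluate each ant by one simulation run of its own;
    sort the walks as x(1), ..., x(s) by increasing observed cost,
      breaking ties at random;
    if (n = 1) make x(1) the incumbent;
    else test x(1) against the incumbent with N_n new runs each,
      and keep the walk with the smaller sample mean;
    update the pheromone by (1);
  }
}
```

With $\hat x(n)$ denoting the incumbent after the test in round $n$, the update is, coordinatewise,
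$$\tau(n+1)=\max\{(1-\rho_n)\tau(n)+\rho_nY_n,\ \tau_{\min}(n)\},\qquad Y_n=(1-w)\mathbf 1_{\hat x(n)}+w\sum_{j=1}^s r_j\mathbf 1_{x_{(j)}}.\tag{1}$$

We consider two kinds of deterministic evaporation factors $\rho_n\in(0,1)$:

- **(D)** *Diminishing evaporation:* $\sum\rho_n=\infty$ and $\sum\rho_n^2<\infty$.
- **(C)** *Constant evaporation:* $\rho_n=\rho$ for all $n$.

*Comments.* The pheromone values of [12] have been multiplied by $L$. Up to this scaling, $w=0$ under (C) is S-ACO. Time-dependent evaporation was used in [11], and (D) is the usual Robbins–Monro condition. Two ants are evaluated by independent runs even if they have taken the same walk; this is needed in Lemma 3.

## 4 Convergence

The following conditions are assumed throughout the paper.

(i) All walks have $L$ arcs, $|S|\ge2$, and the optimal walk $x^*$ is unique.

(ii) A simulation run of $x$ returns $F(x)$ plus an independent centered normal error with variance $\sigma(x)^2\ge0$.

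(iii) All attractiveness values lie in $[1,\kappa]$.

(iv) $\tau_{\min}(n)=c_0/\ln(n+1)$ with $c_0>0$ and $\tau_{\min}(1)\le L/m$.

(v) $N_n\ge c_1n$ for some $c_1>0$.

These are essentially the conditions of [12], with equal lengths and positive attractiveness added. Since only ratios of attractiveness values matter, $\kappa$ bounds the bias of the heuristic. Without a heuristic, $\kappa=1$. The noise is called *homogeneous* if $\sigma(x)=\sigma$ does not depend on $x$. This includes deterministic problems.

Let $P_n=P_{\tau(n)}$. We say that *the colony converges* if, with probability one,
$$\hat x(n)\to x^*,\qquad \tau(n)\to\mathbf 1_{x^*},\qquad P_n(x^*)\to1 .$$
Let $\mathcal E(n_0)$ be the event that $\hat x(n)=x^*$ for all $n\ge n_0$.

**Theorem 1.** *Let the construction graph be acyclic and the noise homogeneous. Put $\alpha=e\kappa w$.*

*(a) If $\alpha\le1$, every colony converges under (D).*

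*(b) There are absolute constants $c,C>0$ with the following property. Let $\alpha<1$, let (C) hold with $\rho\le c(1-\alpha)$, and let $m\tau_{\min}(n_0)\le1/200$. Then for every colony and all $t\ge0$,*
$$\mathbb E\big[1-P_{n_0+t}(x^*)\big]\le \mathrm{Prob}\big(\mathcal E(n_0)^c\big)+C\kappa\Big(m^2e^{-c(1-\alpha)\rho t}+\frac{m\,\tau_{\min}(n_0)}{1-\alpha}\Big).\tag{2}$$
*On the binary chain, the restriction on $\rho$ is not needed.*

Informally, once the optimum is the incumbent, the colony follows it within $O(\ln(\kappa m)/((1-\alpha)\rho))$ rounds, up to the exploration enforced by $\tau_{\min}$. The theorem does not bound the time needed to find the optimum.

The proof uses five lemmas. We write $\mathcal F_n$ for the history before round $n$. Since $\tau_{\min}(n)\le\tau(n)\le1$ on every arc, (1) can be written as
$$\tau(n+1)=(1-\rho_n)\tau(n)+\rho_n(Y_n+\zeta_n),\qquad 0\le\zeta_n\le\tau_{\min}(n).\tag{3}$$

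The first lemma is the argument of [12], which is not affected by the mixed update.

**Lemma 1.** *For each $y\in S$, there are with probability one infinitely many rounds in which all ants take $y$. Moreover, $\mathrm{Prob}(\mathcal E(n_0))\to1$ as $n_0\to\infty$.*

*Proof.* Given $\mathcal F_n$, all ants take $y$ with probability at least $(\tau_{\min}(n)/(\kappa m))^{Ls}$. These numbers have an infinite sum, so the conditional Borel–Cantelli lemma gives the first assertion.

Let $\Delta=\min_{x\ne x^*}F(x)-F(x^*)$. Given the past, $x^*$ loses a test against another walk in round $n$ with probability at most
$$\exp\big(-N_n\Delta^2/(4\max_x\sigma(x)^2)\big).\tag{4}$$
This is summable, so $x^*$ loses only finitely many such tests. As it takes part in infinitely many tests, it eventually remains the incumbent. □

The *process pinned at $n_0$* is obtained by replacing $\hat x(n)$ with $x^*$ in (1) for all $n\ge n_0$. When run with the same random numbers, it agrees with the algorithm on $\mathcal E(n_0)$. By Lemma 1, it suffices to prove convergence for pinned processes.

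The second lemma is a standard fact from stochastic approximation.

**Lemma 2.** *Assume (D). Let $X_n$ be adapted, with $X_{n+1}=X_n+\rho_nW_n$ and uniformly bounded $W_n$. If $\mathbb E[W_n\mid\mathcal F_n]\le c(A-X_n)+o(1)$ almost surely for constants $c>0$ and $A$, then $\limsup X_n\le A$ almost surely. If $X_n\ge0$ and $\mathbb E[W_n\mid\mathcal F_n]\le-cX_n^j+o(1)$ for some $j\ge1$, then $X_n\to0$ almost surely.*

*Proof.* The martingale series $\sum\rho_t(W_t-\mathbb E[W_t\mid\mathcal F_t])$ is bounded in $L^2$. Hence its tails $T_n$, taken over $t\ge n$, tend to zero almost surely. The sequence $X'_n=X_n+T_n$ satisfies
$$X'_{n+1}\le X'_n+c\rho_n(A-X'_n+o(1)).$$
Since $\rho_n\to0$ and $\sum\rho_n=\infty$, the first assertion follows. For the second, use $X^j\ge A^{j-1}(X-A)$ with arbitrarily small $A>0$. □

Let $q_\tau(x)=\mathbb E\sum_jr_j1\{x_{(j)}=x\}$ be the expected rank weight received by $x$ in a round with pheromone $\tau$. This is a probability distribution on $S$. We put $q_n=q_{\tau(n)}$, omit the index where convenient, and write $q(H)$ and $P(H)$ for the expected values of a function $H$ on $S$.

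**Lemma 3.** *We have $q(x)=g(x)P(x)$ with $0\le g(x)\le sr_1$. For homogeneous noise, $g(x)$ is a nonincreasing function of $F(x)$, and*
$$q(x)\le P(x)/P(x^*)\qquad(x\in S).\tag{5}$$

*Proof.* By symmetry, $g(x)$ is $s$ times the expected weight of ant 1, given that it takes $x$. With the observations of the other ants fixed, the expected weight of ant 1 is a nonincreasing function of its observed cost. For homogeneous noise, this cost is $F(x)$ plus an error whose law does not depend on $x$. This gives the monotonicity. In particular, $g(x)\le g(x^*)=q(x^*)/P(x^*)\le1/P(x^*)$. □

**Lemma 4.** *If $0\le u\le0.38$ and $z\ge2.69u$, then*
$$\ln\Big(1+\frac z{1-u}\Big)\le z\Big(1-\frac u{30}\Big).$$

*Proof.* Put $z'=z(1-u/30)$. Then $z'\ge2.6u$, so $e^{z'}-1\ge z'(1+1.3u+1.12u^2)$. Furthermore,
$$(1-u)(1+1.3u+1.12u^2)=1+u(0.3-0.18u-1.12u^2)\ge1+u/15 .$$
Since $(1+u/15)(1-u/30)\ge1$, we obtain $(1-u)(e^{z'}-1)\ge z$. □

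Let $v_0,\dots,v_L$ be the nodes of $x^*$. For $i=1,\dots,L$, let $a_i$ be the pheromone on the $i$th arc of $x^*$, and let $d_i$ be the total pheromone on the other arcs leaving $v_{i-1}$. Put
$$V_i=a_i+d_i,\qquad u_i=d_i/V_i,\qquad \Lambda=\sum_iu_i .$$
Let $U_i(x)$ be the indicator that $x$ contains an arc leaving $v_{i-1}$. Let $D_i(x)$ be the indicator that it contains such an arc not belonging to $x^*$.

An ant at $v_{i-1}$ for which the arc of $x^*$ is feasible departs from $x^*$ with probability at most $p(u_i)$, where
$$p(u)=\frac{\kappa u}{1-u+\kappa u}\le\kappa u.\tag{6}$$
In a pinned process, (3) gives, uniformly over all outcomes,
$$\liminf a_i\ge1-w,\qquad\limsup d_i\le w,\qquad\limsup V_i\le1,\qquad\limsup u_i\le w.\tag{7}$$

The difficulty on a general acyclic graph is that a detour can bypass many nodes of $x^*$. Their pheromone $V_i$ then falls, and later departures at these nodes have a greater effect. We account for this by the potential
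$$\Phi=\sum_i d_i\,\theta(V_i),\qquad\theta(V)=1+\ln\frac V{2V-1},$$
which we use in the region
$$0.62\le V_i\le1.01,\qquad u_i\le0.38\qquad(i=1,\dots,L).\tag{8}$$
There we have $\theta(V)\le2$, and $\theta(V)\ge1/V$ because $\ln y\ge1-1/y$. Hence $\Lambda\le\Phi\le3\Lambda$.

Put $\theta_i=\theta(V_i)$ and $\chi_i=-d_i\theta'(V_i)=u_i/(2V_i-1)$. Apart from the terms $\zeta_n$, the first-order drift of $\Phi$ in a pinned process is $\rho_n\Gamma$, where
$$\Gamma=\sum_i\Big[\theta_i\big(wq(D_i)-d_i\big)-\chi_i\big(1-w+wq(U_i)-V_i\big)\Big].$$

**Lemma 5.** *Let the graph be acyclic, the noise homogeneous, and $\alpha\le1$. In the region (8),*
$$w\sum_iq(D_i)\le\alpha\Lambda,\tag{9}$$
$$\Gamma\le-\frac1{31}\sum_iu_i\max\{1-\alpha,\,u_i\}.\tag{10}$$

*Proof.* Let $H=\sum_i(\theta_iD_i-\chi_iU_i)$. We use a change of measure, as in the entropy inequality of large deviations theory (cf. [5]). By Jensen's inequality and (5),
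$$q(H)\le\ln q(e^H)\le\ln\big(P(e^H)/P(x^*)\big).$$

Put $p_i=p(u_i)$ and $B_i=\max\{1,\ e^{-\chi_i}(1-p_i+p_ie^{\theta_i})\}$. As the graph is acyclic, the arc of $x^*$ is feasible whenever an ant stands at $v_{i-1}$. Therefore, given any partial walk ending there, the factor $e^{\theta_iD_i-\chi_i}/B_i$ has expected value at most 1. The product of these factors over the visited nodes thus has expected value at most 1. Each node is visited at most once and $B_i\ge1$, so $P(e^H)\le\prod_iB_i$.

Also $P(x^*)\ge\prod_i(1-p_i)$. With the odds $o_i=p_i/(1-p_i)=\kappa u_i/(1-u_i)$, we get
$$q(H)\le\sum_i\max\big\{\ln(1+o_i),\ \ln(1+o_ie^{\theta_i})-\chi_i\big\}.\tag{11}$$

The same argument with 1 and 0 in place of $\theta_i$ and $\chi_i$ gives $\sum q(D_i)\le\sum\ln(1+eo_i)$. Lemma 4 with $z=e\kappa u_i$ then yields (9).

For (10), write $\Gamma=wq(H)+\sum_i[\chi_i(V_i-1+w)-d_i\theta_i]$ and recall that $d_i\theta_i\ge u_i$. By (11), $\Gamma\le\sum_i\max\{\Gamma_i',\Gamma_i''\}$, where, omitting the index,
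$$\Gamma'=w\ln(1+o)+\chi(V-1+w)-u,\qquad\Gamma''=w\ln(1+oe^\theta)+\chi(V-1)-u .$$

Since $w\le1/e<1/2$, the function $(V-1+w)/(2V-1)$ increases with $V$. Hence
$$\Gamma'\le u\Big(\frac1{0.62\,e}+\frac{0.378}{1.02}-1\Big)\le-\frac u{30}.$$

For $\Gamma''$, put $\beta=V/(2V-1)\ge0.99$ and $z=e\kappa\beta u\ge2.69u$. Then $e^\theta=e\beta$, so that $oe^\theta=z/(1-u)$. Moreover, $\chi(V-1)-u=-\beta u$ and $wz=\alpha\beta u$. Lemma 4 gives
$$\Gamma''\le-\beta u\,(1-\alpha+\alpha u/30).$$
As $1-\alpha+\alpha u/30\ge\max\{1-\alpha,\,u/30\}$, both $\Gamma'$ and $\Gamma''$ are at most $-u\max\{1-\alpha,u\}/31$. □

**Proof of Theorem 1.** Consider the process pinned at $n_0$. By (7) and $w\le1/e<0.368$, it stays in the region (8) from some deterministic round on. We may also assume $m\tau_{\min}(n)\le1/200$.

In this region, $\theta$ and its first two derivatives are bounded by absolute constants. In one round, $V_i$ changes by at most $2\rho_n$, and $d_i$ changes by at most $\rho_n$ times the sum of $d_i$, $w\sum_jr_jD_i(x_{(j)})$ and the relevant coordinates of $\zeta_n$. Denoting new values by a plus sign, we have
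$$d^+\theta(V^+)-d\theta(V)=(d^+-d)\theta(V)+d\theta'(V)(V^+-V)+O\big(\rho_n|d^+-d|+\rho_n^2d\big).$$
Summing over $i$ and using (9) for the remainder, we obtain
$$\mathbb E[\Phi_{n+1}-\Phi_n\mid\mathcal F_n]\le\rho_n\big(\Gamma+C_1\rho_n\Lambda+C_1m\tau_{\min}(n)\big)\tag{12}$$
with an absolute constant $C_1$.

(a) By (10), $\Gamma\le-\Lambda^2/(31L)\le-\Phi^2/(279L)$. Lemma 2 gives $\Phi_n\to0$, and so $1-P_n(x^*)\le\kappa\Phi_n\to0$. By Lemma 3, $q_n(x^*)\to1$, and therefore $\mathbb E[Y_n\mid\mathcal F_n]\to\mathbf 1_{x^*}$. Lemma 2, applied to the coordinates of $\pm\tau(n)$, gives $\tau(n)\to\mathbf 1_{x^*}$.

(b) Let $t_0=\lceil\rho^{-1}\ln(200m)\rceil$. Since $V_i(n_0)\le m$, (3) shows that from round $n_0+t_0$ on,
$$a_i\ge1-w-0.01,\qquad d_i\le w+0.01,\qquad V_i\le1.01.$$
These bounds imply (8). If $C_1\rho\le(1-\alpha)/62$, then (10) and (12) give
$$\mathbb E\Phi_{n+1}\le\Big(1-\frac{(1-\alpha)\rho}{186}\Big)\mathbb E\Phi_n+C_1\rho\,m\tau_{\min}(n_0).$$
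Iterate this from $\Phi_{n_0+t_0}\le3m$, and use $e^{\rho t_0}\le200em$ and $1-P_n(x^*)\le\kappa\Phi_n$. For the pinned process and $t\ge t_0$, the left side of (2) is then bounded by the second term on the right. For $t<t_0$, that term exceeds 1 if $C$ is large enough. Passing to the algorithm costs at most $\mathrm{Prob}(\mathcal E(n_0)^c)$.

On the binary chain, $V_i\ge1$ in all rounds, so $\Lambda\le\Psi:=\sum d_i$. For $n\ge n_0+t_0$ and any $\rho$, (3) and (9) give
$$\mathbb E\Psi_{n+1}\le(1-(1-\alpha)\rho)\,\mathbb E\Psi_n+\rho\,m\tau_{\min}(n_0).$$
We conclude as before, with $\Psi$ in place of $\Phi$. □

**Remark 1.** The proof uses only two properties of the ranking: the shares of the ants sum to one, and (5) holds. Theorem 1 therefore also covers shares proportional to a positive nonincreasing function of the observed cost, which is the normalized form of the classical Ant System update.

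**Remark 2.** The rank-based Ant System [2] gives the weight $k+1$ to the incumbent and the weights $k,\dots,1$ to the ranked ants. If its additional cost-dependent factors are disregarded, this means $w=k/(k+2)$. Only $k=1$ gives a value below $1/e$.

## 5 Sharpness of the Threshold

A heuristic calculation explains the constant. Let $\kappa=1$, and suppose that the number of departures from $x^*$ is roughly Poisson distributed with a large mean $\lambda$. The optimum has probability $e^{-\lambda}$. Walks with $\gamma\lambda$ departures have probability about $e^{-\lambda(\gamma\ln\gamma-\gamma+1)}$, which is larger exactly if $\gamma<e$. A colony of suitable size sees these walks but rarely sees the optimum. If it prefers them, it reproduces $w\gamma\lambda$ departures, and so the departures persist when $w\gamma>1$.

**Theorem 2.** *Let $1/(e\kappa)<w<1$ and $\varepsilon>0$. There are a binary chain, with costs and attractiveness values, and an integer $b$ such that the following holds for homogeneous noise with any sufficiently small $\sigma\ge0$, and for linear ranking of $k$ out of $s=bk$ ants.*

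*(a) Under (D), for every $k\ge1$, with positive probability $P_n(x^*)\le\varepsilon$ for all large $n$.*

*(b) Let $\tau_{\min}(1)$ be sufficiently small and $k$ sufficiently large. With probability at least $1-\varepsilon$, the incumbent is $x^*$ in every round, and yet $P_n(x^*)\le\varepsilon$ holds for all $n$ under (D), and for all $n\le e^{cs/\rho}$ under (C). Here $c>0$ depends neither on $s$ nor on $\rho$.*

We first prove a lemma that is also used in Section 6. The expected deposit in a pinned process is
$$\mu(\tau)=(1-w)\mathbf 1_{x^*}+w\sum_xq_\tau(x)\mathbf 1_x .$$
For affine functions $\ell_1,\dots,\ell_J$, let $K=\{\tau\in(0,1]^m:\ \ell_j(\tau)\ge0\text{ for all }j\}$. We call $K$ a *trap with margin $\delta>0$* if $\ell_j(\mu(\tau))\ge\delta$ for all $j$ and all $\tau\in K$. We call it *accessible* if there is a walk $y$ such that all $\ell_j$ are positive at $(1-w)\mathbf 1_{x^*}+w\mathbf 1_y$.

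**Lemma 6.** *Let $K$ be a trap with margin $\delta$, and put $\nu=sr_1^2$.*

*(a) There are $c,C>0$, depending only on $\delta$ and the $\ell_j$, with the following property. Suppose that $\tau_{\min}(n_0)\le c$ and $\ell_j(\tau(n_0))\ge\delta$ for all $j$. Given $\mathcal F_{n_0}$, the process pinned at $n_0$ ever leaves $K$ with probability at most $C\nu\sum_{n\ge n_0}\rho_n^2$. Under (C), it leaves $K$ within $T$ rounds with probability at most $CTe^{-c/(\nu\rho)}$.*

*(b) If $K$ is accessible and (D) holds, then with positive probability the algorithm has $\tau(n)\in K$ for all large $n$.*

*Proof.* (a) Inserting one ant into a ranking of the other $s-1$ ants changes each coordinate of $\sum r_j\mathbf 1_{x_{(j)}}$ by at most $r_1$. Indeed, the new ant adds at most $r_1$, and the losses of the displaced ants telescope. Hence
$$\text{replacing one ant changes each coordinate by at most }2r_1.\tag{13}$$
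Fix $j$ and let $\xi_n=\ell_j(Y_n)-\ell_j(\mu(\tau(n)))$. The ants are independent, so the method of bounded differences [13] gives $\mathbb E[e^{\lambda\xi_n}\mid\mathcal F_n]\le e^{C_2\nu\lambda^2}$ for all real $\lambda$, with $C_2$ depending only on $\ell_j$. In particular, the conditional variance of $\xi_n$ is at most $2C_2\nu$.

Define $\Xi_{n_0}=0$ and $\Xi_{n+1}=(1-\rho_n)\Xi_n+\rho_n\xi_n$. For small $c$, the term $\zeta_n$ changes $\ell_j(Y_n)$ by at most $\delta/2$. By (3) and induction, as long as $\tau(n_0),\dots,\tau(n)\in K$,
$$\ell_j(\tau(n+1))\ge\delta/2+\Xi_{n+1}.$$
Leaving $K$ therefore requires $\Xi_n<-\delta/2$ for some $n$ and some $j$.

Let $Q_n=\sum_{n_0\le t<n}\rho_t\xi_t$. Then $Q_{n+1}-\Xi_{n+1}=(1-\rho_n)(Q_n-\Xi_n)+\rho_nQ_n$, so $\sup|\Xi_n|\le2\sup|Q_n|$. The $L^2$ maximal inequality for martingales gives the first bound.

Under (C), we have $\sum_{t\ge0}\rho^2(1-\rho)^{2t}\le\rho$, and hence $\mathbb E[e^{\lambda\Xi_n}\mid\mathcal F_{n_0}]\le e^{C_2\nu\rho\lambda^2}$. Chernoff's bound and a union bound give the second estimate.

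(b) Consider the event that all ants take $x^*$ in round 1, that all take $y$ in rounds $2,\dots,n_0-1$, and that $x^*$ wins the tests in these rounds. It has positive probability. On this event, $\tau(n_0)$ is a deterministic vector, which tends to $(1-w)\mathbf 1_{x^*}+w\mathbf 1_y$ as $n_0\to\infty$. After decreasing $\delta$, part (a) applies for all large $n_0$. By (a) and (4), the conditional probability that the pinned process leaves $K$, or that $x^*$ loses a later test, tends to zero as $n_0\to\infty$. □

**Proof of Theorem 2.** *Step 1: the instance.* Choose $\gamma\in(1,e)$ with $\gamma\kappa w>1$. Decreasing $\varepsilon$ if necessary, assume $\varepsilon<1/4$ and choose $R$ with
$$1<R<(1-2\varepsilon)\gamma\kappa w.$$

For an integer $M\ge2$, put $\lambda=M/\gamma$, $\pi_z=e^{-\lambda}\lambda^z/z!$ and $b=\lceil(\pi_0\pi_M)^{-1/2}\rceil$. By Stirling's bound, $\pi_M/\pi_0\ge(e/\gamma)^M/(e\sqrt M)$. Thus, as $M\to\infty$, $b\pi_0$ tends to zero, $b\pi_M$ grows exponentially, and eventually $b\le e^M+1$. Fix $M$ such that
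$$4b\pi_0\le\varepsilon,\qquad b\pi_M\ge16,\qquad4b\,e^{-b\pi_M/64}\le\varepsilon.\tag{14}$$

On the binary chain, let $Z(x)$ be the number of ones in $x$. We use a deceptive cost function of the kind studied in [4]: the zero string $x^*$ has cost 0, and every other string has cost $2-Z(x)/L$. Arcs labelled 1 have attractiveness $\kappa$, and the others have attractiveness 1. The digits of an ant are then independent, and the $i$th digit is 1 with probability $p_i=p(u_i)$.

Put $\underline u=\lambda/(\kappa L)$. Since $Lp(\underline u)\to\lambda$, Poisson approximation and stochastic domination allow us to fix $L\ge M$ such that $\underline u<\min\{w,1/2\}$ and
$$P(Z=0)\le2\pi_0,\qquad P(Z\ge M)\ge\pi_M/2\qquad\text{whenever all }u_i\ge\underline u.\tag{15}$$
Let $\sigma$ be so small that an error is at most $-1/L$ with probability at most $\varepsilon/(4b)$. Finally, choose $\bar u$ with $\max\{w,1/2\}<\bar u<1$, and set
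$$K_0=\{u\in[\underline u,\bar u]^L:\ u_i\le Ru_j\text{ for all }i\ne j\}.$$
In Steps 2 and 3, let $u\in K_0$, and write $\bar q_i=q(D_i)$.

*Step 2: the ranking selects many ones.* For $z\ge1$, let $g_z$ be the value of the function $g$ of Lemma 3 on strings with $z$ ones. Then $g_1\le\dots\le g_L$.

Call an observed cost *low* if it is at most $2-M/L$. By (15), each ant has a low cost with probability at least $\pi_M/4$. Among $s-1$ ants, the expected number of low costs is thus at least $bk\pi_M/8\ge2k$. By Chernoff's bound and (14), there are fewer than $k$ of them with probability at most $\varepsilon/(4b)$.

An ant with $1\le Z<M$ receives weight only if its own cost is low or fewer than $k$ other costs are low. Each of these events has probability at most $\varepsilon/(4b)$. Since $sr_1\le2b$, we get $g_z\le\varepsilon$ for $1\le z<M$. Also $q(x^*)\le2b\cdot2\pi_0\le\varepsilon$. Hence $q(Z\ge M)\ge1-2\varepsilon$, which in turn forces $g_L\ge1-2\varepsilon$. As $M=\gamma\kappa L\underline u$, we conclude that
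$$w\sum_i\bar q_i\ge(1-2\varepsilon)\gamma\kappa w\,L\underline u,\qquad g_L-g_1\ge1/4.\tag{16}$$

*Step 3: the ones stay spread out.* For $i\ne j$, let $Z'$ be the number of ones outside positions $i$ and $j$, and put $G_t=P(g_{Z'+t})$ for $t=1,2$. Then
$$\bar q_i=p_iG_1+p_ip_j(G_2-G_1),$$
and the same holds with $i$ and $j$ interchanged. The function $p$ is increasing and concave with $p(0)=0$, so $p_i\le Rp_j$. Consequently,
$$R\bar q_j-\bar q_i\ge(R-1)p_ip_j(G_2-G_1)\ge(R-1)\,p_ip_j\,(g_L-g_1)\min_{0\le z\le L-2}P(Z'=z).$$
By (16), this has a positive lower bound that does not depend on $u\in K_0$ or on $k$.

It follows that $\bar q_j\ge\sum_i\bar q_i/(RL)$. By (16) and the choice of $R$, $w\bar q_j$ exceeds $\underline u$ by a fixed amount. Also $w\bar q_j\le w<\bar u$. So the vector $w\bar q$ satisfies all defining inequalities of $K_0$ with a margin independent of $u$ and $k$.

*Step 4: the trap.* Let $K$ be given by the affine conditions $(d_1,\dots,d_L)\in K_0$ and $|V_i-1|\le\delta'$ for all $i$. On $K$, the vector $u$ is within $O(\delta')$ of $K_0$.

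By (13) and a coupling of the ants, changing the law of a walk by $\eta$ in total variation changes $\bar q_i$ by at most $2sr_1\eta\le4b\eta$. Hence the margin of Step 3 persists on $K$ for small $\delta'$, uniformly in $k$. The vector $\mu(\tau)$ has $d_i=w\bar q_i$ and $V_i=1$. Thus $K$ is a trap whose margin does not depend on $k$. For small $\delta'$, we also have $P(x^*)\le3\pi_0\le\varepsilon$ on $K$.

The all-ones string shows that $K$ is accessible, so Lemma 6(b) proves (a).

For (b), the initial pheromone, which is $1/2$ on every arc, satisfies the inequalities of $K$ strictly. We apply Lemma 6(a), with a smaller margin if necessary, to $n_0=1$ and $\nu\le4b^2/s$. For suitable $c>0$, the pinned process stays in $K$ for the stated number of rounds with a probability tending to one as $k\to\infty$.

It remains to bound $\mathrm{Prob}(\mathcal E(1))$. The best-ranked ant of round 1 is on $x^*$ with a probability tending to one as $s\to\infty$. This is clear for $\sigma=0$. For $\sigma>0$, the smallest observed cost tends to $-\infty$ in probability, and the conditional probability of $x^*$ given an observed cost $t$ tends to one as $t\to-\infty$. Finally, for small $\sigma$, the sum of the bounds (4) is at most $\varepsilon/2$. □

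## 6 Modifications

We now drop acyclicity. For a given colony, the threshold can again be determined exactly.

**Theorem 3.** *Fix $\kappa$ and a colony, and assume (D). The colony converges on all instances satisfying (i)–(v), with arbitrary construction graphs, feasibility rules and variances, if and only if $w\kappa sr_1\le1$. For linear ranking, this reads $w\le(k+1)/(2\kappa s)$.*

*Proof.* Let $w\kappa sr_1\le1$ and consider a pinned process. We show by induction on $i$ that $d_i\to0$ almost surely.

Suppose that this holds for all smaller indices. By (6) and (7), an ant then follows $x^*$ up to $v_{i-1}$ with a probability tending to one. By Lemma 3, $q_n(U_i)\to1$, and by Lemma 2, $V_i\to1$. After this partial walk the next arc of $x^*$ is feasible, so
$$P_n(D_i)\le\kappa d_i+o(1).\tag{17}$$

Any $j$ ants together receive weight at most $jr_1$, and all $s$ ants receive $1\le sr_1-(r_1-r_s)$. Hence $q_n(D_i)\le\psi(P_n(D_i))$, where
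$$\psi(t)=sr_1t-(r_1-r_s)t^s$$
is nondecreasing on $[0,1]$. Since $\limsup\kappa d_i\le\kappa w<1$, (17) gives
$$wq_n(D_i)-d_i\le-w(r_1-r_s)d_i^{\,s}+o(1).$$
By Lemma 2, $d_i\to0$. This completes the induction. Thus $P_n(x^*)\to1$, and $\tau(n)\to\mathbf 1_{x^*}$ follows as in Theorem 1(a).

Conversely, let $w\kappa sr_1>1$. Since $p'(0)=\kappa$, there is $\underline u\in(0,w)$ with
$$wr_1\big[1-(1-p(\underline u))^s\big]>\underline u.$$
Take the binary chain with the attractiveness values of Section 5. Add the rule that a string starting with 1 must consist of ones only, and call this string $y$. Let the zero string $x^*$ have cost 0, let $y$ have cost 1, and let all other strings have cost 2.

On $K=\{d_i\ge\underline uV_i\text{ for all }i\}$, we have $P(y)\ge p(\underline u)$ and $P(x^*)\le(1-\underline u)^L$. The first rank goes to $y$ if some ant takes $y$, no ant takes $x^*$, and all errors are smaller than $1/2$ in absolute value. For large $L$ and small $\sigma$, therefore, $\inf_Kwq(y)>\underline u$. The vector $\mu(\tau)$ has $V_i=1$ and $d_i\ge wq(y)$. So $K$ is a trap, accessible through $y$, and Lemma 6(b) excludes convergence. □

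Sequencing problems with $L$ items use the complete directed graph on $\{0,\dots,L\}$ with start node 0. Here the ban on revisiting nodes alone rules out a threshold that is independent of both $L$ and the colony.

**Theorem 4.** *Assume (D), $\kappa=1$ and homogeneous noise. Fix $\gamma\in(0,1)$.*

*(a) If $w<(1-w)^L$, every colony converges on every construction graph. For large $L$, this covers all $w\le(1-\gamma)(\ln L)/L$.*

*(b) Fix $k$, let $L$ be even and sufficiently large, and let $(4+\gamma)(\ln L)/L\le w<1$. There is a sequencing problem with $L$ items on which the colony with linear ranking of $k$ out of $L^2$ ants does not converge.*

*Proof.* (a) In a pinned process, (7) gives $\liminf P_n(x^*)\ge(1-w)^L$. In the induction of the preceding proof, (5) and (17) now give
$$wq_n(D_i)\le w(1-w)^{-L}d_i+o(1),$$
and Lemma 2 applies again. For $w\le(1-\gamma)(\ln L)/L$ we have $(1-w)^L\ge(1-o(1))L^{\gamma-1}$, which exceeds $w$ for large $L$.

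(b) Put $h=L/2$ and
$$x^*=(0,1,2,\dots,L),\qquad y=(0,\ h,\ 2h,\ h-1,\ 2h-1,\ \dots,\ 1,\ h+1).$$
These walks have no arc in common. Give them the costs 0 and 1, and give all other walks the cost 2. Let $\sigma$ be so small that, with probability $1-o(1/L)$, all $L^2$ errors in a ranking are smaller than $1/2$ in absolute value.

Choose $t\in(1/2,1)$ with $t^2(4+\gamma)>4$. Define $K$ by three conditions:

- Each arc of $y$ carries pheromone at least $tw$.
- The arcs leaving any one node carry at most $1/t$ in total.
- The arcs leaving any one node and lying on neither walk carry at most $w/L$ in total.

Let $\tau\in K$. An ant following $x^*$ finds the arc $(i,i+h)$ of $y$ feasible at each of the nodes $i=1,\dots,h$. Hence $P(x^*)\le(1-t^2w)^h=o(L^{-2})$.

An ant following $y$, in contrast, finds an arc of $x^*$ feasible only at the nodes 0 and $h$. At every other node $i<L$, the node $i+1$ has already been visited. Hence
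$$P(y)\ge(t^2w)^2\big(1+1/(tL)\big)^{-L}\ge w^2/120 .$$

The expected number of ants on $y$ is therefore at least $(\ln L)^2/8$. By Chernoff's bound, at least $k$ ants take $y$ with probability $1-o(1/L)$. It follows that $q(S\setminus\{x^*,y\})=o(1/L)$. Moreover, $q(x^*)\le L^2P(x^*)=o(1)$, so $q(y)=1-o(1)$. These estimates are uniform on $K$ and in $w$. For large $L$, $K$ is thus a trap, accessible through $y$, and Lemma 6(b) applies. □

**Remark 3.** Homogeneity of the noise cannot be dropped from Theorem 1. Take $L=1$, $\kappa=1$ and two walks $x^*$ and $y$. Let $\sigma(x^*)=0$, and let $\sigma(y)$ be so large that a run of $y$ falls below $F(x^*)$ with probability at least $1/3$. Then $q(y)\ge r_1[1-(1-u_1/3)^s]$. If $wsr_1>3$, the set $\{d_1\ge\underline uV_1\}$ is an accessible trap for small $\underline u>0$.

Finally, we show why the threshold under (C) has to be a statement about time.

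**Proposition 1.** *Assume (C). For every instance, every colony and every $w\in(0,1)$, we have $P_n(x^*)\to1$ in probability. With probability one, however, $\tau(n)$ does not converge to $\mathbf 1_{x^*}$.*

*Proof.* By Lemma 1, all ants take a given walk $y\ne x^*$ in infinitely many rounds. After each such round, some arc outside $x^*$ carries pheromone at least $\rho w$. This proves the second assertion.

For the first, consider a pinned process in rounds $n-T,\dots,n$, with $n-T$ so large that all $a_i\ge(1-w)/2$. Call a round *clean* if all ants take $x^*$. After $j$ consecutive clean rounds in this window, each arc outside $x^*$ carries at most $(1-\rho)^j+\tau_{\min}(n-T)$. The next round is then clean with probability at least $\beta_j-C\tau_{\min}(n-T)$, where
$$\beta_j=\max\{c,\ 1-C(1-\rho)^j\}$$
and $c,C>0$ do not depend on $j$, $n$ or $T$.

Consider the Markov chain that moves from $j$ to $j+1$ with probability $\beta_j$, and to 0 otherwise. (Such comparison chains are standard, cf. [3].) It tends to infinity almost surely, because $\prod\beta_j>0$. Start it at 0 in round $n-T$. Since $\beta_j$ is nondecreasing, the chain can be coupled so that it does not exceed the current number of consecutive clean rounds up to round $n$, except on an event of probability at most $CT\tau_{\min}(n-T)$.

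Letting first $n$ and then $T$ tend to infinity, we see that all $d_i(n)$ tend to zero in probability. Now (6) and Lemma 1 complete the proof. □

## 7 Conclusion

The presumption in [12] that the rank-based weight has to be reduced is correct for almost sure convergence of the pheromone under constant evaporation. With diminishing evaporation, a fixed weight is admissible. On acyclic construction graphs with homogeneous noise, the largest weight admissible for all instances and colonies is exactly $1/(e\kappa)$. Above it, a colony can hold the optimum from the first round on and still rarely traverse it.

Two points remain open. We have not determined the constant, between 1 and 4, in the threshold for sequencing problems. We also do not know whether the bound (2) holds for large constant evaporation on all acyclic graphs, as it does on the binary chain.
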